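# SQUARE-ROOT PATIENCE: OPTIMAL ANSWER-ONLY HALTING ON NESTED VIDEO PREFIXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A video model that rereads a growing set of frames produces a sequence of answers, and a simple halting rule waits for this sequence to settle. We ask how cheaply *any* rule that sees only the answers can control disagreement with an expanded reference view. We solve this problem in a Gaussian evidence model. It is asymptotically optimal to stop at the first prefix $t\ge\sqrt{Nr_t}$, where $r_t$ is the start of the current run of equal answers and $N$ is a threshold. With unlimited budget and risk $\alpha$, the optimal expected number of observed blocks is $(2f_0^2/\pi+o(1))\,\alpha^{-1}\log^2(1/\alpha)$, where $f_0$ is the density of the evidence drift at zero. Constant patience needs $\Omega(\alpha^{-2})$ blocks, while confidence scores allow $\Theta(\alpha^{-1})$. We also determine the optimal order for every finite budget and attain it when each look rescores its whole prefix. The same rule is order-optimal for every margin exponent, and the value of confidence undergoes a phase transition at exponent one.

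## 1 INTRODUCTION

Active long-video question answering reveals frames in blocks and must decide when to commit. Stability-Based Halting (SBH; Anonymous, 2026) scores nested prefixes up to a budget $T$ and controls the probability that an early answer differs from the answer on a larger reference view. Each prefix is scored from scratch, so eight looks process 288 frames where one full-budget call processes 64.

One baseline in that study stops once the answer has repeated a fixed number of times. Its video-level risk is 12.96%, against 5.19% for SBH. The authors suggest that nested prefixes keep showing the model the same ambiguity. Their comparison leaves two explanations open: the answers may carry too little information, or counting repetitions may use that information badly. The distinction matters whenever a model returns text without probabilities. What is the best rule that sees only answers, and how much does it lose?

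We answer this question for a scorer that accumulates Gaussian evidence about a question of random difficulty. We make three contributions.

- **We find the optimal patience.** One should wait until the geometric mean of a fixed threshold and the time of the last answer change. A lower bound over all randomized answer-only rules matches this rule, including the leading constant (Theorem 1).
- **We show that rescoring costs only a constant factor.** Looks at prefixes $\lceil t/j^2\rceil$ suffice. Doubling the prefix between looks loses a polynomial factor, as do constant and affine patience (Proposition 3).
- **We quantify the value of confidence.** It saves a constant factor when near ties are abundant, a squared logarithm in the regular case, and a polynomial factor when near ties are rare (Theorem 2). Under a finite budget, the gap can be $T$ versus $\sqrt{T\log T}$ even in the regular case.

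## 2 RELATED WORK

**Patience and calibrated exit.** PABEE stops after a fixed number of equal predictions (Zhou et al., 2020). Its analysis assumes independent, equally accurate classifiers, which excludes nested evidence. In model training, AutoGluon uses a patience that is affine in the time of the last improvement (see Yin et al., 2026). CATs (Schuster et al., 2021) and SBH calibrate a given stopping score against a reference prediction. We optimize over all rules based on the answer history.

**Sequential testing.** Bayesian testing of the sign of a drift goes back to Chernoff (1961) and Bather (1962). Ekström & Vaicenavicius (2015) treat general priors. Recent work compares sequential and fixed-sample tests (Doerks et al., 2026) and applies Wald's test to scores of reasoning steps (Balsubramani, 2026). These procedures observe the accumulated evidence. We know of no earlier optimality result when only its sign is observed.

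**Persistence probabilities.** We use the classical description of Brownian motion given its past signs (Azéma & Yor, 1989). Geometric sampling is known to change persistence exponents (Majumdar et al., 2001), while polynomial sampling preserves them (Aurzada & Baumgarten, 2011). Our grid estimate adapts the martingale and positive-correlation method of Denisov et al. (2018). We use these phenomena to design an optimal halting schedule.

## 3 PRELIMINARY ANALYSIS

**Evidence model.** A question has two candidates, $\pm1$, and a drift $\mu$ with symmetric law $F$. After $t$ blocks, the evidence and answer are

$$X_t=\mu t+B_t,\qquad a_t=\operatorname{sgn}X_t,$$

where $B$ is an independent standard Brownian motion. The budget is $T\in\{2,3,\dots,\infty\}$. The reference answer is $a_H$, where $2T\le H\le\infty$ and $a_\infty=\operatorname{sgn}\mu$. The frame budgets of SBH correspond to $H=2T$.

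We assume a *margin exponent* $\beta>0$:

$$c_0\min(x,1)^\beta\le\Pr(|\mu|\le x)\le C_0x^\beta\qquad(x>0).\tag{1}$$

Call $F$ *regular* if $\Pr(|\mu|\le x)\sim2f_0x$ as $x\downarrow0$, with $0<f_0<\infty$. Any density that is continuous and positive at zero qualifies, and regularity implies $\beta=1$. Put $\kappa=(1+\beta)/2$. Positive constants $c,C$, and those implicit in $\asymp$, $O$ and $\Omega$, depend only on $F$.

**What does an answer history reveal?** Let $\mathcal G_t$ record the signs at all real times up to $t$. Let $g_t$ be the last zero of $X$ up to $t$, and $g_\infty$ its final zero. Define

$$\psi(s)=\mathbb Ee^{-\mu^2s/2},\qquad\psi_1(s)=\mathbb E|\mu|e^{-\mu^2s/2},\qquad I(g,t)=\int_t^\infty\frac{\psi(s)\,ds}{(s-g)^{3/2}}.$$

**Proposition 1** (Exact disagreement probability). *For $0<t<H$, we have $\Pr(a_t\ne a_H\mid\mathcal G_t)=\frac12\Pr(g_H>t\mid\mathcal G_t)=e(g_t,t)$, where*

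$$e(g,t)=\frac12\,\frac{I(g,t)-I(g,H)}{\sqrt{2\pi}\,\psi_1(g)+I(g,t)}.\tag{2}$$

*There is $c_1\in(0,1]$ such that $e(g,t)\ge c_1(g/t)^\kappa$ for $0<g<t$ and $1\le t\le H/2$. If $F$ is regular, then $e(g,t)\sim g/(4t)$ as $g\to\infty$, $g/t\to0$ and $t/H\to0$.*

In the regular case, doubling the prefix without an answer change therefore only halves the risk. If disagreement has price $\lambda$, balancing $t$ against $\lambda g/(4t)$ suggests stopping at $t=\sqrt{\lambda g}/2$.

## 4 METHOD

### 4.1 Rules, risk, and cost

A rule looks at adaptively chosen integer prefixes $1\le s_1<\dots<s_m=\tau\le T$, with $\tau$ finite, and returns a candidate $\widehat c$. It may randomize and may know $F$. An *answer-only* rule sees $a_s$ at each look. A *confidence* rule sees $X_s$. As in SBH, only early stops count toward the risk:

$$J=\Pr(\tau<T,\ \widehat c\ne a_H).$$

The *cached cost* is $\tau$, and the *rescoring cost* is $\sum_is_i$. For $0<\alpha\le1/2$, let $\mathsf A_{\rm c}\le\mathsf A_{\rm r}$ be the infima of these expected costs over answer-only rules with $J\le\alpha$. Define $\mathsf S_{\rm c}\le\mathsf S_{\rm r}$ likewise for confidence rules.

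### 4.2 Square-root patience

Let $r_t$ be the least positive integer $r$ with $a_r=a_{r+1}=\dots=a_t$. The *square-root rule* looks at every prefix and returns the current answer at

$$\tau_N=\min\big(\{t<T:\ t^2\ge Nr_t\}\cup\{T\}\big).\tag{3}$$

The threshold can be calibrated without the Gaussian model. Score each of $n$ calibration videos by the largest $t^2/r_t$ among its questions and early prefixes with $a_t\ne a_H$, or zero if there are none. Stop when $t^2/r_t$ strictly exceeds the $\lceil(n+1)(1-\alpha)\rceil$-th smallest score, taken as $\infty$ if that index exceeds $n$. For exchangeable videos, the rank argument used by CATs and SBH bounds video-level risk by $\alpha$.

### 4.3 A graded schedule for rescoring

For a target prefix $t$, define

$$\Gamma(t)=\{\lceil t/j^2\rceil:\ j=1,2,\dots\}.$$

Scoring this whole grid costs at most $1+\sum_j2t/j^2\le5t$. Fix an integer $1\le t_0<T$ and put $t_k=2^kt_0$. Let $k_*$ be the largest $k$ with $2^k\le t_0$ and $t_k<T$. The *graded rule* begins in stage $k=0$ with a look at prefix 1, and repeats the following steps.

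1. If the current prefix is $t_k$, return its answer. Otherwise look at the next larger element $s$ of $\Gamma(t_k)$.
2. If the answer differs from that of the previous look, set $k=\lceil\log_4s\rceil$.
3. If $k>k_*$, look at $\min(T,2t_{k_*})$ and return that answer.

Since $t_k^2=t_0^2\,4^k$, this is a rounded version of (3) with $N=t_0^2$.

### 4.4 Risk-constrained optimality

**Theorem 1** (Optimal answer-only halting). *Let $F$ be regular, and put $\ell=\min(1/\alpha,\alpha T)$ and $L=\log(2+\ell)$. Uniformly in $\alpha$, $T$ and $H$,*

$$\mathsf A_{\rm c}\asymp\mathsf A_{\rm r}\asymp\min\{T,\ L^2/\alpha\}.\tag{4}$$

*The graded rule or a single call at $T$ attains this order. Moreover, as $\ell\to\infty$,*

$$\mathsf A_{\rm c}=\Big(\frac{2f_0^2}{\pi}+o(1)\Big)\frac{L^2}{\alpha},\tag{5}$$

*and the square-root rule attains (5) with $N=(1+o(1))f_0^2L^2/(2\pi\alpha^2)$.*

*Proof sketch.* By Proposition 1, stopping with last zero $g$ incurs cost plus priced risk of at least about $\sqrt{\lambda g}$. A rule with small risk seldom stops before the final zero, and that zero exceeds $g$ with probability of order $g^{-1/2}$. Every dyadic scale of $g$ thus contributes equally. The order of $L$ scales must share the risk budget, which gives one factor $L$. Adding their costs gives the other. Appendices A.3–A.6 contain the full proof.

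**Theorem 2** (All margin exponents). *Let $T=H=\infty$ and $\beta\ne1$. As $\alpha\to0$,*

$$\mathsf A_{\rm c}\asymp\mathsf A_{\rm r}\asymp\begin{cases}\alpha^{1-2/\beta},&\beta<1,\\ \alpha^{-2/(1+\beta)},&\beta>1.\end{cases}$$

*The graded rule attains both orders. Only its threshold $t_0$ depends on $F$ and $\alpha$.*

Appendices A.3, A.5 and A.7 give the proof.

## 5 COMPARISONS

We draw three consequences, all within the model of Section 3.

### 5.1 Q1: How much is confidence worth?

The following benchmark is of classical type. Appendix A.7 proves it for our risk and costs.

**Proposition 2** (Confidence rules). *If $T=H=\infty$ and $\alpha\to0$, then $\mathsf S_{\rm c}\asymp\mathsf S_{\rm r}\asymp\alpha^{1-2/\beta}$ for $\beta<2$, and $\mathsf S_{\rm r}=O(\log^2(1/\alpha))$ for $\beta\ge2$. For $\beta=1$ and any budget,*

$$\mathsf S_{\rm c}\asymp\mathsf S_{\rm r}\asymp\begin{cases}1/\alpha,&\alpha\sqrt T\ge1,\\ \min\Big\{T,\sqrt{T\log\big(2/(\alpha\sqrt T)\big)}\Big\},&\alpha\sqrt T<1.\end{cases}$$

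*When $T=H=\infty$, the upper bounds can also be attained using only the answers on disjoint single blocks.*

**Takeaway (Q1).** With unlimited budget, hiding confidence costs a constant factor for $\beta<1$, a factor $\log^2(1/\alpha)$ for regular $F$, and a power of $1/\alpha$ for $\beta>1$. Disjoint blocks remove the loss. This confirms, within the model, the SBH authors' suggestion that repeated exposure is what weakens persistence.

### 5.2 Q2: Can simpler rules do as well?

An *affine patience* rule looks at every prefix and stops at the first $t\ge\min\{n,\ w+k(r_t-1)\}$. Here $k\ge1$, $w$ is a positive integer, and $n\ge w$ is an integer or $\infty$. Constant patience is the case $k=1$.

**Proposition 3** (Polynomial losses). *Let $F$ be regular, $T=H=\infty$, and $\alpha$ small. However their parameters are chosen, rules with $J\le\alpha$ satisfy:*

*(i) $\mathbb E\tau\ge c\alpha^{-2}$ for constant patience;*

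*(ii) $\mathbb E\tau\ge c\alpha^{-4/3}$ for affine patience;*

*(iii) $\mathbb E\tau\ge c\alpha^{-1.09}$ for answer-only rules that look only at powers of two.*

Table 1: **Expected cost at risk $\alpha$** for regular $F$ and $T=H=\infty$. Each entry holds for both costs.

| Rule | Sees | Cost |
|---|---|---|
| Best single call | one answer | $\Theta(\alpha^{-2})$ |
| Constant patience | answers | $\Omega(\alpha^{-2})$ |
| Affine patience | answers | $\Omega(\alpha^{-4/3})$ |
| Any rule on doubling prefixes | answers | $\Omega(\alpha^{-1.09})$ |
| **Graded square-root rule** | answers | $\Theta(\alpha^{-1}\log^2(1/\alpha))$ |
| Best confidence rule | scores | $\Theta(\alpha^{-1})$ |

**Takeaway (Q2).** Constant patience gains at most a constant factor over one call. Square-root patience uses the same answers to obtain a nearly quadratic improvement.

### 5.3 Q3: What does video-level control cost?

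Suppose a video has $Q$ independent questions, each halted separately by the same rule. Video-level risk is at most $\alpha$ exactly when $J\le1-(1-\alpha)^{1/Q}$, a level in $[\alpha/Q,2\alpha/Q]$. For regular $F$ and finite $T$, Theorem 1 gives answer-only cost $\Theta(T)$ per question once $Q\ge\alpha T$. Proposition 2 gives confidence cost $O(\sqrt{T\log(2+Q/\alpha)})$.

**Takeaway (Q3).** At fixed $\alpha$, answer-only halting has cost $o(T)$ only when $Q=o(T)$. Confidence keeps the cost $o(T)$ for $e^{o(T)}$ questions.

## 6 CONCLUSION

Under Gaussian evidence, $t^2/r_t$ is an asymptotically optimal stopping score for nested answers, and a graded schedule preserves its order of cost under rescoring. The model treats blocks as equally informative and omits relevance ranking and remaining-video cues. The constants for the graded rule are not optimized, and the results do not predict speedups at a budget as small as $T=8$. Testing the score on video models is the natural next step.

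## AI USE STATEMENT

An AI model developed and wrote this paper. No experiments were run.

## A PROOFS

### A.1 Elementary estimates

Write $\Phi$ for the standard normal distribution function. For fixed $t>0$, define

$$Y(v)=vX_{t/v}/\sqrt t,\qquad Y(0)=\mu\sqrt t.\tag{6}$$

By time inversion, $Y-Y(0)$ is a standard Brownian motion independent of $\mu$, and $\operatorname{sgn}Y(t/s)=a_s$. The reflection principle gives $\Pr(g_\infty>t)=\mathbb E\,2\Phi(-|\mu|\sqrt t)$.

For $h(y)=e^{-y^2/2}$, $ye^{-y^2/2}$ or $2\Phi(-y)$, we have

$$\mathbb Eh(|\mu|\sqrt s)=-\int_0^\infty h'(y)\Pr(|\mu|\le y/\sqrt s)\,dy.$$

Thus (1) gives, for all $s>0$,

$$\psi(s)\le Cs^{-\beta/2},\qquad\psi_1(s)\le Cs^{-\kappa},\qquad\Pr(g_\infty>s)\le Cs^{-\beta/2}.\tag{7}$$

For regular $F$, put $K=f_0\sqrt{8/\pi}$. Dominated convergence gives, as $s\to\infty$,

$$\psi(s)\sim f_0\sqrt{2\pi/s},\qquad\psi_1(s)\sim2f_0/s,\qquad\Pr(g_\infty>s)\sim K/\sqrt s.\tag{8}$$

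Finally, restricting to $|\mu|\le(1+s)^{-1/2}$ and using Brownian scaling gives

$$\psi(s)\ge c(1+s)^{-\beta/2},\qquad\Pr(a_s\ne a_{2s})\ge c(1+s)^{-\beta/2}.\tag{9}$$

### A.2 Proof of Proposition 1

Let $P_0$ be the driftless law. We use one classical fact (Azéma & Yor, 1989): under $P_0$, the variable $R=|X_t|/\sqrt{t-g_t}$ is independent of $\mathcal G_t$, with $P_0(R>x)=e^{-x^2/2}$. Write $g=g_t$ and $u=t-g$. For finite $s>t$ and an independent standard normal $Z$, the reflection principle gives

$$P_0(g_s=g_t\mid\mathcal G_t)=P_0\big(|Z|\sqrt{s-t}<R\sqrt u\,\big|\,\mathcal G_t\big)=\sqrt{\frac{t-g}{s-g}}.\tag{10}$$

On paths up to time $t$, the true law has density $\int e^{-\mu^2t/2}\cosh(\mu X_t)\,dF(\mu)$ with respect to $P_0$. Integration by parts gives $\mathbb E_0\cosh(zR)=1+ze^{z^2/2}\int_0^ze^{-w^2/2}dw$. The density on $\mathcal G_t$ is therefore $\sqrt{t-g}\,\nu_g(t)$, where

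$$\nu_g(t)=\int e^{-\mu^2g/2}\Big[u^{-1/2}e^{-\mu^2u/2}+\mu\int_0^{\mu\sqrt u}e^{-w^2/2}dw\Big]dF(\mu).$$

The bracket has derivative $-\frac12u^{-3/2}e^{-\mu^2u/2}$ in $u$ and tends to $|\mu|\sqrt{\pi/2}$ as $u\to\infty$. Hence $2\nu_g(t)=\sqrt{2\pi}\psi_1(g)+I(g,t)$. Bayes' formula and (10) yield

$$\Pr(g_s=g_t\mid\mathcal G_t)=\nu_g(s)/\nu_g(t).$$

Letting $s\uparrow H$ shows that $\Pr(g_H>t\mid\mathcal G_t)$ is twice (2).

Reflecting the path after its first zero following $t$ preserves $P_0$ and every finite-time density, so it preserves the true law. It fixes the past and reverses $a_H$ on $\{g_H>t\}$. Off that event, $a_H=a_t$. This proves the identity.

Since $\psi$ decreases and $2s-g\ge2(s-g)$, substitution gives $I(g,2t)\le I(g,t)/\sqrt2$. Also $I(g,t)\ge ct^{-\kappa}$ for $t\ge1$ by (9), and $\psi_1(g)\le Cg^{-\kappa}$ by (7). These give the lower bound.

In the stated limit, (8) makes both $I(g,t)$ and $I(g,t)-I(g,H)$ asymptotic to $f_0\sqrt{2\pi}/t$. The denominator in (2) is asymptotic to $2f_0\sqrt{2\pi}/g$. Hence $e(g,t)\sim g/(4t)$. ∎

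In particular, when $T=H=\infty$, a single call at $n$ has risk $\frac12\Pr(g_\infty>n)\asymp n^{-\beta/2}$. This gives the first row of Table 1.

### A.3 Lower bounds for answer-only rules

Given its independent randomness, an answer-only rule stops at a $(\mathcal G_t)$-stopping time and returns a $\mathcal G_\tau$-measurable answer. Apply Proposition 1 on each event $\{\tau=t\}$. Since $e\le1/2$, whatever answer is returned,

$$J\ge\mathbb E[e(g_\tau,\tau);\tau<T]=\tfrac12\Pr(\tau<T,\ g_H>\tau).\tag{11}$$

**Lemma 1** (Reduction to the last zero). *Let $\lambda>0$ and $0\le\varphi\le b\le T$, with $b$ finite. Suppose $\varphi(g)\le t+\lambda e(g,t)$ for all integers $1\le t<T$ and all $0<g<t$. Then every answer-only rule satisfies*

$$\mathbb E\tau+(\lambda+2b)J\ge\mathbb E\varphi(g_T).$$

*Proof.* We have $g_T=g_\tau$ unless $\tau<T$ and $g_H>\tau$. Hence

$$\varphi(g_T)\le\tau+\lambda e(g_\tau,\tau)\mathbf 1\{\tau<T\}+b\,\mathbf 1\{\tau<T,\ g_H>\tau\}.$$

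Take expectations and use (11). ∎

**Lower bound in (4).** Put $D=\min(\lambda,T^2/\lambda)$, so that $D\le T$ and $\sqrt{\lambda D}=\min(\lambda,T)$. If $\sqrt\lambda=x/\alpha$, then $\sqrt D/\ell$ lies between $x$ and $1/x$. Consequently, for each fixed $\eta>0$,

$$\sqrt\lambda=\eta L/\alpha\quad\Longrightarrow\quad\log D=(2+o(1))L\quad\text{as }\ell\to\infty.\tag{12}$$

By Proposition 1 and the arithmetic–geometric mean inequality, Lemma 1 applies to $\varphi(g)=\sqrt{c_1\lambda\min(g,D)}$ with $b=\min(\lambda,T)$. By (9), $\Pr(g_T>s)\ge c(1+s)^{-1/2}$ for $s\le T/2$. Thus

$$\mathbb E\tau+3\lambda\alpha\ge c\sqrt\lambda\int_0^{D/2}\frac{ds}{\sqrt{s(1+s)}}\ge c_2\sqrt\lambda\,\log(1+\sqrt D).$$

Take $\eta=c_2/12$ in (12). This gives $\mathbb E\tau\ge cL^2/\alpha$ whenever $\ell\ge\ell_0$, for some constant $\ell_0\ge2$.

Now suppose $\ell<\ell_0$. If $1/\alpha<\ell_0$ or $T<\ell_0^2$, the right side of (4) is bounded and $\tau\ge1$ suffices. Otherwise $\alpha<\ell_0/T$, and the bound just proved at risk level $\ell_0/T$ gives $\mathbb E\tau\ge cT$.

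**Lower bound in (5).** Fix $\varepsilon\in(0,1/2)$, let $D\to\infty$, and take

$$\varphi(g)=(1-\varepsilon)\sqrt{\lambda\min(g,D^{1-\varepsilon})}\ \mathbf 1\{g\ge D^\varepsilon\},\qquad b=D^{-\varepsilon/2}\min(\lambda,T).$$

To check the hypothesis of Lemma 1, we may assume $g\ge D^\varepsilon$, $t<b$ and $\lambda e(g,t)<b$. Then $t/H\le D^{-\varepsilon/2}$ and $c_1g/t\le D^{-\varepsilon/2}$. Proposition 1 gives, uniformly,

$$t+\lambda e(g,t)=t+(1+o(1))\frac{\lambda g}{4t}\ge(1-o(1))\sqrt{\lambda g}\ge\varphi(g).$$

For $s\in[D^\varepsilon,D^{1-\varepsilon}]$, (8) and $D\le T$ give

$$\Pr(g_T>s)\ge\Pr(g_\infty>s)-\Pr(g_\infty>T)=(K+o(1))/\sqrt s.$$

Integrating against $ds/(2\sqrt s)$ over this range and then letting $\varepsilon\downarrow0$ yields

$$\mathbb E\tau\ge(K/2-o(1))\sqrt\lambda\log D-(1+o(1))\lambda\alpha.$$

With $\eta=K/2$ in (12), the right side is $(K^2/4-o(1))L^2/\alpha$. Finally, $K^2/4=2f_0^2/\pi$.

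**Lower bounds in Theorem 2.** For $\beta<1$, use Proposition 2, since confidence rules can simulate answer-only rules. For $\beta>1$ and $\lambda\ge1$, put $b=(c_1\lambda)^{1/(1+\kappa)}\le\lambda$ and $\varphi(g)=b\mathbf 1\{g\ge1\}$. Lemma 1 applies because $t+c_1\lambda t^{-\kappa}\ge b$. It gives $\mathbb E\tau\ge c\lambda^{1/(1+\kappa)}-3\lambda\alpha$. Taking $\lambda$ to be a small constant times $\alpha^{-(1+\kappa)/\kappa}$ gives $\mathbb E\tau\ge c\alpha^{-1/\kappa}$. ∎

### A.4 Persistence of a wrong answer on a grid

**Lemma 2.** *Let $t<T$ be a positive integer and $1\le G\le t$.*

*(i) The probability that $a_s=a_t\ne a_H$ for all $s\in\Gamma(t)\cap[G,t]$ is at most $CG^{1/2}t^{-\kappa}$.*

*(ii) If $G\le t/2$ is an integer, the probability that $g_t\ge G$ and $a_s=a_t\ne a_H$ for all integers $s\in[G,t]$ is at most $CG^{1/4}t^{-\kappa}$.*

*Proof.* Use (6), and let $W=\max_{v\le1}|Y(v)-Y(0)|$. On $\{a_t\ne a_H\}$, the process $Y$ has a zero in $[0,1]$. Then $|\mu|\sqrt t\le W$ and $|Y(1)|\le2W$. Since $W$ is independent of $\mu$, (1) gives

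$$\mathbb E[1+|Y(1)|;\ a_t\ne a_H]\le Ct^{-\beta/2}.\tag{13}$$

Condition on $Y$ up to time 1, which determines $a_t$ and $a_H$. By reflection, assume $Y(1)=y>0$. In view of (13), it suffices to prove conditional bounds $C(1+y)G^{1/2}/\sqrt t$ for (i) and $C(1+y)G^{1/4}/\sqrt t$ for (ii).

*An overshoot inequality.* Consider times $1=v_0<v_1<\cdots$ with $v_{j+1}-v_j\le d(v_j)^2$, where $d$ is positive and increasing. Let $S_j$ be the event that $Y(v_0),\dots,Y(v_j)>0$. Put $p_j=\Pr(S_j)$ and $m_j=\mathbb E[Y(v_j);S_j]$. A standard normal $Z$ satisfies $\mathbb E[Z-x\mid Z>x]\le1$ for $x\ge0$. The martingale property therefore gives

$$m_{j+1}-m_j=\mathbb E[-Y(v_{j+1});S_j\setminus S_{j+1}]\le d(v_j)(p_j-p_{j+1}).$$

Summing by parts,

$$m_n\le y+d(1)+\sum_{1\le j<n}p_j\big(d(v_j)-d(v_{j-1})\big).\tag{14}$$

*Part (i).* Consecutive points $s'<s$ of $\Gamma(t)$ have the form $\lceil t/(j+1)^2\rceil$ and $\lceil t/j^2\rceil$. Hence

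$$s\le4s',\qquad s-s'\le1+2t/j^3\le1+2s^{3/2}t^{-1/2}.\tag{15}$$

Let the $v_j$ be the numbers $t/s$ for $s\in\Gamma(t)\cap[G,t]$. By (15), $v_{j+1}-v_j\le4v_j^2/t+8\sqrt{v_j}$. We may thus take $d(v)=2v/\sqrt t+3v^{1/4}$, for which

$$d(1)\le5,\qquad\int_1^tv^{-1/2}d'(v)\,dv\le7.$$

For $j\ge1$ we have $v_j\ge2$, since $\lceil t/4\rceil\le t/2$ when $t\ge2$. Increasing functions of independent variables are positively correlated (Harris's inequality). Applying this to the Gaussian increments,

$$m_j\ge p_j\,\mathbb EY(v_j)^+\ge p_j\sqrt{(v_j-1)/(2\pi)}\ge p_j\sqrt{v_j}/4.$$

Substitute $p_j\le4m_j/\sqrt{v_j}$ in (14). The coefficients of the $m_j$ sum to at most 28, so the discrete Grönwall inequality gives $m_n\le C(1+y)$. Hence $p_n\le C(1+y)/\sqrt{v_n}$, which also holds for $n=0$. By (15), the last $v_n$ is at least $t/(4G)$. This proves (i).

*Part (ii).* Now take $v_j=t/(t-j)$, ending at $V=t/G$, and $d(v)=v\sqrt{2/t}$. The conditional bound in (i), applied with $t-j$ in place of $G$, gives $p_j\le C(1+y)/\sqrt{v_j}$. Let $S$ be positivity on this whole grid, and let $S'\subseteq S$ be positivity throughout $[1,V]$. Optional stopping gives $\mathbb E[Y(V);S']=y$. So (14) yields

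$$\mathbb E[Y(V);S\setminus S']\le C(1+y)\sqrt{V/t}=C(1+y)/\sqrt G.$$

The time $V/2$ is on the grid, and the increment from $V/2$ to $V$ has density at most $V^{-1/2}$. Hence, for $\eta>0$,

$$\Pr(S,\ Y(V)\le\eta\sqrt V)\le C(1+y)\eta/\sqrt V.$$

Markov's inequality on the remaining event gives

$$\Pr(S\setminus S')\le\frac{C(1+y)}{\sqrt V}\Big(\eta+\frac1{\eta\sqrt G}\Big).$$

Take $\eta=G^{-1/4}$. ∎

### A.5 Upper bounds for the graded rule

The stage never decreases. Stage $k$ costs at most $5t_k$, and step 3 costs at most $2t_{k_*}$. By (15), successive looks before step 3 differ by a factor of at most four. Passing beyond stage $k$ requires a change seen at a prefix above $4^k$, and hence $g_\infty>4^{k-1}$. By (7),

$$\mathbb E\sum_is_i\le Ct_0\sum_{k=0}^{k_*}2^{k(1-\beta)}.\tag{16}$$

Suppose the rule stops at step 1 in stage $k$. It entered that stage at a prefix at most $4^k\le t_k$ and saw no change above $4^k$. It has therefore looked at all of $\Gamma(t_k)\cap[4^k,t_k]$ and found equal answers. Lemma 2(i) bounds the risk of this case by $C2^kt_k^{-\kappa}$.

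If step 3 stops before $T$, then $2^{k_*+1}>t_0$, so its prefix exceeds $t_0^2$. By (7), this adds risk at most $Ct_0^{-\beta}$. Therefore

$$J\le Ct_0^{-\kappa}\sum_{k=0}^{k_*}2^{k(1-\beta)/2}+Ct_0^{-\beta}.\tag{17}$$

Recall that $2^{k_*}\le\min(t_0,T/t_0)$.

- For $\beta<1$, the cost is $O(t_0^{2-\beta})$ and the risk is $O(t_0^{-\beta})$.
- For $\beta>1$, the cost is $O(t_0)$ and the risk is $O(t_0^{-\kappa})$.

Choosing $t_0$ to make the risk at most $\alpha$ completes Theorem 2.

For $\beta=1$, take $t_0=\lceil ML/\alpha\rceil$ with $M\ge1$. If $t_0\ge T$, a single call at $T$ has zero risk and cost at most $t_0$. Otherwise $k_*+1\le C(L+\log M)$. A large constant $M$ makes (17) at most $\alpha$, and (16) is then $O(L^2/\alpha)$. The single call is always available, so (4) follows. ∎

### A.6 The square-root rule attains the constant

Let $F$ be regular and let $D=\min(N,T^2/N)\to\infty$.

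**Cost.** If $r_t>1$, then $X$ has a zero in $(r_t-1,r_t)$. Thus $r_t\le\min(t,g_\infty+1)$, which gives $\tau_N\le1+\sqrt{N\min(D,g_\infty+1)}$. By (8),

$$\mathbb E\tau_N\le(K/2+o(1))\sqrt N\log D.\tag{18}$$

**Risk.** Call an integer $t<T$ a *witness* if $t^2\ge Nr_t$ and $a_t\ne a_H$. Every early disagreement produces a witness. We show that

$$\Pr(\text{a witness exists})\le(K/8+o(1))\frac{\log D}{\sqrt N}.\tag{19}$$

By (7), a witness with $r_t>N/4$ exists with probability $O(N^{-1/2})$. Every other witness has $r_t\le D$.

Next let $1\le G\le N/4$, and consider a witness with $r_t\in[G,2G)$. Then $t'=\lceil\sqrt{NG}\rceil$ lies in $[2G,t]$, and the answer differs from $a_H$ at every integer in $[2G,t']$. By Lemma 2(i), this has probability $O(N^{-1/2})$. Fix $\varepsilon\in(0,1/2)$. Summing over dyadic ranges, witnesses with $r_t\notin(\lceil D^\varepsilon\rceil,D^{1-\varepsilon}]$ contribute at most $C(1+\varepsilon\log D)/\sqrt N$.

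Cover the remaining range by intervals $(G_{i-1},G_i]$, where $G_0=\lceil D^\varepsilon\rceil$, $G_i=\lceil(1+\varepsilon)G_{i-1}\rceil$ and $G_{i-1}<D^{1-\varepsilon}$. For large $D$, there are at most $\log D/\log(1+\varepsilon)$ intervals. Put $u_i=\lceil\sqrt{NG_{i-1}}\rceil$. Uniformly in $i$,

$$G_i\to\infty,\qquad G_i/G_{i-1}\to1+\varepsilon,\qquad G_i/u_i\to0,\qquad u_i/T\to0.$$

A witness with $r_t\in(G_{i-1},G_i]$ has $t\ge u_i$. It forces a zero in $(G_{i-1},G_i)$ and an answer different from $a_H$ at every integer in $[G_i,u_i]$. There are two cases.

If $g_{u_i}\ge G_i$, Lemma 2(ii) bounds the probability by $CD^{-\varepsilon/4}/\sqrt N$. These terms sum to $o(N^{-1/2})$.

Otherwise $g_{u_i}\in(G_{i-1},G_i)$. By (8), this event has probability at most

$$\Pr(G_{i-1}<g_\infty\le G_i)+\Pr(g_\infty>u_i)\le(K+o(1))\frac{\log(1+\varepsilon)}{2\sqrt{G_{i-1}}}.$$

The event belongs to $\mathcal G_{u_i}$. On it, Proposition 1 bounds the conditional probability of $a_{u_i}\ne a_H$ by $(1+o(1))G_i/(4u_i)$. Each interval thus contributes at most

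$$(1+\varepsilon+o(1))\frac{K\log(1+\varepsilon)}{8\sqrt N}.$$

Summing and letting $\varepsilon\downarrow0$ proves (19).

**Threshold.** Fix $\delta>0$ and take $\sqrt N=(1+\delta)KL/(4\alpha)$. By (12), $\log D\sim2L$. Then (19) is eventually below $\alpha$, while (18) is $(1+\delta+o(1))K^2L^2/(4\alpha)$. Letting $\delta\downarrow0$ sufficiently slowly completes Theorem 1. ∎

### A.7 Proof of Proposition 2

**Upper bounds.** Fix an integer horizon $n\le T$ and $w\ge1$. Look at powers of two $t<n$, and return $a_t$ once $|X_t|\ge z_t\sqrt t$, where

$$z_t^2=2+2\log w+2\beta\log(n/t).$$

If this never happens, look at $n$ and return $a_n$.

In (6), $Y(1)-Y(t/H)$ is an independent centered Gaussian increment of variance at most one. The probability of a wrong stop at $t<n$ is therefore at most

$$\mathbb Ee^{-(z_t+|Y(t/H)|)^2/2}\le e^{-z_t^2/2}\psi(t/2)\le Cw^{-1}n^{-\beta}t^{\beta/2}.$$

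These bounds sum to at most $Cn^{-\beta/2}/w$. The stop at $n$ adds risk at most $Cn^{-\beta/2}$ if $n<T$, and none if $n=T$.

The probability of continuing past $t$ is at most

$$\Pr(|\mu|\sqrt t\le2z_t)+\psi(t/4)\le C(z_t^2/t)^{\beta/2},$$

and the next look costs at most $2t$. For $\beta<2$, the expected rescoring cost is thus $O(n^{1-\beta/2}(1+\log w)^{\beta/2})$. For $\beta\ge2$, the continuation probability is at most $Cz_t^2/t$, so $w=1$ gives cost $O(\log^2(2n))$.

Choose $w=1$ and $n=\lceil C\alpha^{-2/\beta}\rceil$ when this is at most $T$. Otherwise, for $\beta=1$, choose $n=T$ and $w=1+C/(\alpha\sqrt T)$, or make one call at $T$ if that is cheaper.

**Disjoint blocks.** Given $\mu$, the signs of $X_j-X_{j-1}$ are independent with mean $\mu'=2\Phi(\mu)-1$. This mean has the sign of $\mu$, and its law satisfies (1) with other constants. When $H=\infty$, run the rule above on the partial sums of these signs. Hoeffding's inequality gives the same bounds on wrong stops and continuation, with $\mu'$ in place of $\mu$. The error at $n$ is at most $\mathbb Ee^{-n\mu'^2/2}\le Cn^{-\beta/2}$.

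**Lower bounds.** Let $n<T$ be a positive integer, let $1\le z\le\sqrt n$, and put $U=\{|X_n|\le z\sqrt n\}$. Restricting to $|\mu|\le z/(2\sqrt n)$ gives $\Pr(U)\ge c(z/\sqrt n)^\beta$.

On $U$, the posterior normalizer satisfies

$$\int e^{\mu X_n-\mu^2n/2}\,dF\le e^{z^2}\psi(n/2)\le Ce^{z^2}n^{-\beta/2}.$$

Drifts of either prescribed sign with $|\mu|\le n^{-1/2}$ contribute at least $ce^{-z}n^{-\beta/2}$ to this integral. Given such a drift, $a_H$ has that sign with probability at least $\Phi(-z)$, because $H\ge2n$. So on $U$, each value of $a_H$ has conditional probability at least $ce^{-3z^2}$ given the path up to $n$. Hence $\Pr(U,\tau\le n)\le Ce^{3z^2}\alpha$, and

$$\mathbb E\tau\ge n\big[c(z/\sqrt n)^\beta-Ce^{3z^2}\alpha\big].$$

For $T=\infty$, take $z=1$ and $n=\lfloor\varepsilon\alpha^{-2/\beta}\rfloor$ with small $\varepsilon$. If $n=0$, then $\tau\ge1$ suffices.

For $\beta=1$ and $\alpha\sqrt T$ below a sufficiently small constant, take $n=T-1$ and $z^2=\min\{n,\frac16\log(1/(\alpha\sqrt T))\}$. This gives $\mathbb E\tau\ge cz\sqrt n$. Above that constant, the first choice has $n<T$ for small $\varepsilon$ and gives $\mathbb E\tau\ge c/\alpha$. ∎

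### A.8 Proof of Proposition 3

**Parts (i) and (ii).** Always $\tau\ge w$. Put $G=\max(1,w/k)$. The event $\{G/2\le g_\infty<G\}$ has probability at least $cG^{-1/2}$. This follows from (8) for large $G$, and from positivity and continuity for bounded $G$. On this event, $k(r_t-1)\le w$ for every $t$, so $\tau\le2w$, and also $g_\tau\ge G/2$. By (11) and Proposition 1,

$$\alpha\ge c\sqrt G/w\ge c/\sqrt{wk}.$$

Thus $\mathbb E\tau\ge w\ge c\alpha^{-2}/k$. This proves (i), and proves (ii) when $k\le\alpha^{-2/3}$.

By (11), $\Pr(g_\infty>\tau)\le2\alpha$. Since $\tau\le n$, (9) forces $n\ge n':=\varepsilon\alpha^{-2}$ for a small constant $\varepsilon$. Put $x=\lceil n'/k\rceil$. If $a_x\ne a_{2x}$ and $g_\infty\le\tau$, then $r_\tau\ge x+1$ and hence $\tau\ge n'$. For small $\varepsilon$ and $\alpha$, this event has probability at least $c/\sqrt x-2\alpha\ge c/(2\sqrt x)$. Therefore

$$\mathbb E\tau\ge c\min(\alpha^{-2},\sqrt k/\alpha),$$

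which proves (ii) when $k>\alpha^{-2/3}$.

**Part (iii).** Under $P_0$, the variables $Z_j=2^{-j/2}X_{2^j}$ form the stationary chain $Z_{j+1}=(Z_j+\xi_j)/\sqrt2$, with independent standard normal $\xi_j$. Its transition operator $P$ is self-adjoint and positive semidefinite on Gaussian $L^2$.

Let $S_j=\{Z_0,\dots,Z_j>0\}$ and $p_j=P_0(S_j)$. With $h=\mathbf 1_{(0,\infty)}$, also viewed as a multiplication operator, we have $p_j=\langle h,(hPh)^jh\rangle$. By Cauchy–Schwarz, this sequence is log-convex. Since $p_0=1/2$ and $p_1=3/8$, it follows that $p_{j+1}/p_j\ge3/4$.

The means $x_j=\mathbb E_0[Z_j\mid S_j]$ satisfy

$$p_{j+1}x_{j+1}=\mathbb E_0[Z_{j+1}^+;S_j]\le p_j(x_j+1)/\sqrt2.$$

They are bounded because $4/(3\sqrt2)<1$. For $t=2^j$ and $|\mu|\le t^{-1/2}$, the likelihood ratio against $P_0$ is at least $e^{-Z_j-1/2}$ on $S_j$. For either sign $\sigma$, Jensen's inequality therefore gives

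$$\Pr(S_j,\ a_\infty=\sigma)\ge ct^{-1/2}p_je^{-x_j}\ge ct^{-\theta},\qquad\theta=\tfrac12+\log_2\tfrac43<0.916.$$

Let $\tau_+$ be the rule's stopping prefix when every answer it receives is $+1$. It depends only on the rule's own randomness. With positive probability $a_t=+1$ for all $t\ge1$, so $\tau_+$ is finite and $\mathbb E\tau\ge c\,\mathbb E\tau_+$. The last display and Jensen's inequality give

$$\alpha\ge c\,\mathbb E\tau_+^{-\theta}\ge c(\mathbb E\tau_+)^{-\theta}.$$

Since $1/\theta>1.09$, part (iii) follows. ∎
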